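# Monotone inclusions versus convex penalties in linear inverse problems with Gaussian noise: the role of the data term

Claude

*Autonomous unpublished manuscript*

**Abstract:** A signal $s\in\mathbb R^d$ is observed as $y=Ls+\sigma\xi$, where $L$ is an injective matrix with condition number $\kappa$, $\xi$ is standard Gaussian, and $\sigma$ is known. We compare the mean squared error of the solution of a monotone inclusion $0\in L^*(Lx-y)+Bx$ with that of convex minimization. For every such $L$ with $d\ge2$, the worst-case factor lost by least squares with the best convex penalty is of order exactly $\kappa^2$. If the data term $\|Lx-y\|^2$ is replaced by $\|L^*(Lx-y)\|^2$, then for every maximal monotone $B$ some convex penalty has at most four times the error of the inclusion at every signal. No intermediate power of $L^*L$ in the data term gives a factor independent of $L$. The penalty depends on $B$, $L$ and $\sigma$, and is obtained by an existence argument. As an application, the set on which a monotone operator on $\mathbb R^d$ is multivalued is covered by countably many delta-convex hypersurfaces.

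**Keywords:** maximal monotone operator; split null fixed point problem; convex regularization; optimal transport; signal recovery

**Mathematics Subject Classification:** 47H05, 47H09, 49Q22, 62C15, 65J22

## 1. Introduction and preliminaries

Convex minimization is the null point problem for a subdifferential, and subdifferentials are a special class of maximal monotone operators. Algorithms for split problems are therefore usually developed for general monotone operators [2]. Asghar and Abbas [1], for example, treat the split null fixed point problem, obtain split minimization as a special case, and apply their method to a signal corrupted by Gaussian noise.

Convergence theorems do not say whether this generality produces better reconstructions than convex minimization. We show that the answer depends on how the linear operator enters the minimization problem. The two relevant quantities are $\|Lx-y\|^2$ and $\|L^*(Lx-y)\|^2$. Both occur in the self-adaptive step size of [1] when the second monotone operator there is the normal cone of $\{y\}$.

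All spaces below are Euclidean. For a symmetric positive definite matrix $G$, write $\|x\|_G^2=\langle Gx,x\rangle$. The metric projection onto a closed convex set $Q$ is $\operatorname{proj}_Q$, and $J_B=(I+B)^{-1}$. A *penalty* is a proper lower semicontinuous convex function. We denote by $\mathcal P_G$ the class of mappings
$$w\mapsto\arg\min_x\{\tfrac12\|x-w\|_G^2+\psi(x)\},\qquad\psi\text{ a penalty}.$$

A mapping $F$ is firmly nonexpansive if $\|Fx-Fx'\|^2\le\langle Fx-Fx',x-x'\rangle$ for all $x,x'$. A set of pairs $(x,b)$ is cyclically monotone if $\sum_i\langle b_i,x_{i+1}-x_i\rangle\le0$ for every finite cycle of its elements. Graphs of subdifferentials have this property.

**Lemma 1.1.** [3]

(i) *The resolvents of maximal monotone operators on $\mathbb R^d$ are exactly the firmly nonexpansive self-mappings of $\mathbb R^d$. A mapping $F$ is firmly nonexpansive if and only if $I-F$ is.*

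(ii) *Every monotone operator has a maximal monotone extension. Every firmly nonexpansive mapping on a subset of $\mathbb R^d$ has a firmly nonexpansive extension to $\mathbb R^d$.*

(iii) *If $B$ is maximal monotone and $Bx\ne\emptyset$, then $Bx$ is closed and convex. If $b$ is its element of least norm, then $(x-J_{\sigma B}x)/\sigma$ has norm at most $\|b\|$ and tends to $b$ as $\sigma\downarrow0$.*

**Lemma 1.2.** [3, 4] *A mapping $P$ belongs to $\mathcal P_G$ if and only if $G(I-P)=\nabla f$, where $f$ and $\frac12\|\cdot\|_G^2-f$ are convex. Every such $P$ is nonexpansive for $\|\cdot\|_G$.*

**Lemma 1.3.** *Let $\Sigma$ be positive definite and let $\nu$ be a finitely supported probability measure. There is a smooth function $\varphi$ with $0\prec D^2\varphi\preceq I$ such that $\nabla\varphi$ is a diffeomorphism of $\mathbb R^d$ that transports $\nu*N(0,\Sigma)$ to $N(0,\Sigma)$.*

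This is the map of Brenier [5], and its regularity follows from [6, Corollary 5]. The upper bound is Valdimarsson's anisotropic form [8] of Caffarelli's contraction theorem [7]; see also [9, Section 4].

**Lemma 1.4.** [10, proof of Theorem 24.8] *A cyclically monotone set of pairs $(x,b)$ in which the vectors $b$ are bounded is contained in the graph of $\partial\psi$ for some Lipschitz convex $\psi:\mathbb R^d\to\mathbb R$.*

A *delta-convex surface of codimension $k$* is, in suitable linear coordinates, the graph of a mapping $\mathbb R^{d-k}\to\mathbb R^k$ whose components are differences of convex functions.

**Lemma 1.5.** [11] *If $\psi:\mathbb R^d\to\mathbb R$ is convex and $1\le k\le d$, then $\{x:\dim\partial\psi(x)\ge k\}$ is covered by countably many delta-convex surfaces of codimension $k$.*

The recovery problem is to estimate $s$ from
$$y=Ls+\sigma\xi .\tag{1.1}$$
The classical method is the following.

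**Scheme 1: Penalized least squares.** For a penalty $\psi$, minimize $\frac12\|Lx-y\|^2+\psi(x)$.

Fixed point methods replace the penalty by an operator.

**Scheme 2: Scheme from [12, 13].** For a firmly nonexpansive $D$ and $\gamma>0$, solve $x=D(x-\gamma L^*(Lx-y))$.

**Scheme 3: Scheme from [14].** For a nonexpansive $D$ and $\lambda>0$, solve $L^*(Lx-y)+\lambda(x-Dx)=0$.

The reconstruction equation in [1, Section 5] has the form of Scheme 3 with $L=I$. All three schemes are instances of
$$0\in L^*(Lx-y)+Bx,\qquad B\text{ maximal monotone}.\tag{1.2}$$

Fixed point schemes need not minimize any objective, because their Jacobians need not be symmetric [15, 16]. This concerns exact representation and does not compare errors. For $L=I$, Cohen [17] showed that a linear estimator can be symmetrized without increasing its error. Also for $L=I$, Chen, Guntuboyina and Zhang [18] showed that no estimator improves on Scheme 1 by more than a universal factor at all signals simultaneously. Oymak and Hassibi [19] expressed the small-noise error of Scheme 1 through Gaussian distances to subdifferentials, an idea that we use in Lemma 2.5 and Theorem 3.2.

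Here we compare (1.2) with convex minimization at every signal, for nonlinear $B$ and arbitrary injective $L$. We determine the order of the loss of Scheme 1, and show that a change of the data term reduces it to a universal constant.

## 2. Error analysis

We work under the following assumption.

**Assumption 2.1.** In (1.1), $L:\mathbb R^d\to\mathbb R^m$ is injective, $\xi$ is standard Gaussian, and $\sigma>0$ is fixed. We put $\Lambda=L^*L$ and write $\kappa$ for the ratio of the largest to the smallest singular value of $L$.

Then (1.2) has a unique solution $x_B(y)$. The error of an estimator $\hat x$ at the signal $s$ is
$$\mathcal E(\hat x,s)=\mathbb E\|\hat x(Ls+\sigma\xi)-s\|^2 .$$
We consider the following convex programs.

**Scheme 4: Convex minimization with a weighted data term.** For $\alpha\in[0,1]$ and a penalty $\psi$, let
$$x^\alpha_\psi(y)=\arg\min_x\Big\{\tfrac12\|\Lambda^{(\alpha-1)/2}L^*(Lx-y)\|^2+\psi(x)\Big\}.$$

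**Remark 2.1.** For $\alpha=0$, the data term differs from $\frac12\|Lx-y\|^2$ by a quantity independent of $x$, so this is Scheme 1. For $\alpha=1$, it is $\frac12\|L^*(Lx-y)\|^2$, which measures the residual of the normal equations. The Dantzig selector [20] uses the same residual in the maximum norm.

Let $\Gamma_\alpha(L)$ be the infimum of the numbers $\Gamma$ such that, for every maximal monotone $B$, some penalty $\psi$ satisfies
$$\mathcal E(x_\psi^\alpha,s)\le\Gamma\,\mathcal E(x_B,s)\qquad\text{for all }s\in\mathbb R^d.\tag{2.1}$$

**Theorem 2.1.** *Under Assumption 2.1, the following hold.*

(i) *For every maximal monotone $B$ and $\alpha\in[0,1]$, some penalty satisfies (2.1) with $\Gamma=4\kappa^{2(1-\alpha)}$. In particular, $\Gamma_1(L)\le4$.*

(ii) *If $d\ge2$, then for every $L$,*
$$(\kappa/120)^2\le\Gamma_0(L)\le4\kappa^2 .$$

(iii) *There is an absolute constant $c>0$ such that, for all $\alpha\in[0,1)$ and $\kappa\ge2$, some diagonal $L$ with condition number $\kappa$, in a dimension depending on $\alpha$ and $\kappa$, satisfies*
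$$\Gamma_\alpha(L)\ge c\,\kappa^{4(1-\alpha)/3}(\log\kappa)^{-1/3}.$$

*Thus $\alpha=1$ is the only exponent in $[0,1]$ for which $\Gamma_\alpha(L)$ is bounded independently of $L$.*

The proof consists of five lemmas. From now on $\xi$ is standard Gaussian in $\mathbb R^d$. For a positive definite matrix $W$ and a mapping $F$, put
$$R_\sigma(F,\theta)=\mathbb E\|F(\theta+\sigma\xi)-\theta\|_W^2 .$$

**Lemma 2.1.** *Let $W$ be the multiple of $\Lambda^{-1}$ whose extreme eigenvalues are $1$ and $\kappa^2$. A number $\Gamma$ has property (2.1) for every $B$ if and only if, for every firmly nonexpansive $F$, some $P\in\mathcal P_{W^{-\alpha}}$ satisfies $R_\sigma(P,\cdot)\le\Gamma R_\sigma(F,\cdot)$. This property does not depend on $\sigma$.*

*Proof.* Put $\theta=\Lambda^{1/2}s$ and $w=\Lambda^{-1/2}L^*y$. Then $w$ has the law of $\theta+\sigma\xi$, and
$$L^*(Lx-y)=\Lambda^{1/2}(\Lambda^{1/2}x-w),\qquad\|x-s\|=\|\Lambda^{1/2}x-\theta\|_{\Lambda^{-1}}.$$
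Hence $\Lambda^{1/2}x_B$ is the value at $w$ of the resolvent of $\Lambda^{-1/2}B\Lambda^{-1/2}$. These resolvents run through all firmly nonexpansive mappings.

The data term of Scheme 4 equals $\frac12\|\Lambda^{1/2}x-w\|^2_{\Lambda^\alpha}$. So the mappings $w\mapsto\Lambda^{1/2}x^\alpha_\psi$ run through $\mathcal P_{\Lambda^\alpha}=\mathcal P_{W^{-\alpha}}$.

Finally, the change $F\mapsto F_t=tF(\cdot/t)$ preserves both classes, and $R_{t\sigma}(F_t,t\theta)=t^2R_\sigma(F,\theta)$. $\square$

The next lemma is the usual minimax argument of decision theory.

**Lemma 2.2.** *Let $W,G$ be positive definite, let $\Theta\subset\mathbb R^d$ be nonempty, and let $r:\Theta\to[0,\infty)$. Either some $P\in\mathcal P_G$ satisfies $R_\sigma(P,\cdot)\le r$ on $\Theta$, or some finitely supported probability measure $\mu$ on $\Theta$ satisfies*
$$\inf_{P\in\mathcal P_G}\int R_\sigma(P,\theta)\,d\mu>\int r\,d\mu .$$

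*Proof.* By Lemma 1.2, $\mathcal P_G$ is convex, equi-Lipschitz, and closed under locally uniform convergence. The function $R_\sigma(\cdot,\theta)$ is convex, and it is lower semicontinuous by Fatou's lemma. A bound on $R_\sigma(P,\theta)$ bounds $P(\theta)$, so its sublevel sets are compact by the Arzelà–Ascoli theorem.

If the first alternative fails, it therefore fails on a finite subset $\{\theta_1,\dots,\theta_k\}$. The set
$$\{\rho\in\mathbb R^k:\text{ some }P\in\mathcal P_G\text{ has }R_\sigma(P,\theta_i)\le\rho_i\text{ for all }i\}$$
is closed, convex, and stable under increasing coordinates. It does not contain $(r(\theta_i))_i$. A strictly separating functional has nonnegative coefficients, and normalizing them gives $\mu$. $\square$

**Lemma 2.3.** *Let $W$ be any positive definite matrix and let $F:\mathbb R^d\to\mathbb R^d$ be nonexpansive in the Euclidean norm. There is $P\in\mathcal P_{W^{-1}}$ with $R_\sigma(P,\theta)\le4R_\sigma(F,\theta)$ for all $\theta$.*

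*Proof.* By scaling, take $\sigma=1$. By Lemma 2.2, it suffices to prove the inequality on average when $\theta$ is a random vector with finitely many values, independent of $\xi$. Put $w=\theta+\xi$ and $G=W^{-1}$.

Apply Lemma 1.3 to the law of $G^{1/2}w$, with $\Sigma=G$. Define
$$f(w)=\varphi(G^{1/2}w),\qquad T=W\nabla f,\qquad P=I-T.$$
Then $T$ is a diffeomorphism, $z=T(w)$ is standard Gaussian, and
$$0\prec D^2f\preceq W^{-1}.\tag{2.2}$$
By Lemma 1.2, $P\in\mathcal P_{W^{-1}}$.

The mapping $A=I-F$ is Lipschitz and monotone. Consequently, almost everywhere, $\operatorname{tr}(DA\,N)\ge0$ for every symmetric positive semidefinite $N$.

We integrate by parts twice. Integration in $\xi$, as in Stein [21], gives
$$\mathbb E\langle WA(w),\xi\rangle=\mathbb E\operatorname{tr}(DA(w)\,W).\tag{2.3}$$
The second integration passes through the transport map, a device also used to construct Stein kernels [22]. The field $X(z)=WA(T^{-1}z)$ is locally Lipschitz and square integrable for the Gaussian measure. Since $DT=WD^2f$, inequality (2.2) gives, almost everywhere,
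$$\operatorname{div}X=\operatorname{tr}\big(W\,DA\,(D^2f)^{-1}W^{-1}\big)=\operatorname{tr}\big(DA\,(D^2f)^{-1}\big)\ge\operatorname{tr}(DA\,W)\ge0.\tag{2.4}$$

Let $\chi_j$ be smooth compactly supported functions with $0\le\chi_j\le1$, $\chi_j\to1$ pointwise, and $\nabla\chi_j\to0$ uniformly. Then
$$\mathbb E[\chi_j\operatorname{div}X]=\mathbb E[\chi_j\langle X,z\rangle]-\mathbb E\langle X,\nabla\chi_j\rangle .$$
Fatou's lemma, (2.3) and (2.4) yield
$$\mathbb E\langle WA(w),z\rangle\ge\mathbb E\langle WA(w),\xi\rangle.$$
As $z$ and $\xi$ have the same law, this means that
$$\mathbb E\|A(w)-z\|_W^2\le\mathbb E\|A(w)-\xi\|_W^2 .$$
The triangle inequality now gives $\mathbb E\|\xi-z\|_W^2\le4\,\mathbb E\|\xi-A(w)\|_W^2$. This is the required inequality, because $\xi-z=P(w)-\theta$ and $\xi-A(w)=F(w)-\theta$. $\square$

The cancellation in (2.4) requires the metric of the data term to be inverse to the metric of the error. The next two lemmas show what happens for the other data terms in Scheme 4.

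**Lemma 2.4.** *Let $d\ge2$ and let $W$ have extreme eigenvalues $1$ and $\kappa^2$. There are a firmly nonexpansive $F$ and three points such that, for all sufficiently small $\sigma$, no $P\in\mathcal P_I$ satisfies*
$$R_\sigma(P,\theta)\le(\kappa/120)^2R_\sigma(F,\theta)\tag{2.5}$$
*at all three points.*

*Proof.* Choose an orthonormal eigenbasis of $W$ whose first two eigenvalues are $\kappa^2$ and $1$. Omitting zero coordinates after the second, put
$$x_1=(8,3),\quad a_1=(0,3),\qquad x_2=(35,6),\quad a_2=(0,6).$$
Consider the pairs $(x_1,a_1)$, $(x_2,a_2)$, and all pairs $(0,a)$ with $\|a\|\le1$. They form a monotone set, since
$$\langle a_1,x_1\rangle=9\ge\|x_1\|,\qquad\langle a_2,x_2\rangle=36\ge\|x_2\|,\qquad\langle a_2-a_1,x_2-x_1\rangle=9 .$$
Let $F$ be the resolvent of a maximal monotone extension. It vanishes on the unit ball and maps $\theta_1=(8,6)$ to $x_1$ and $\theta_2=(35,12)$ to $x_2$. The three points are $0,\theta_1,\theta_2$.

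Suppose that $P_\sigma\in\mathcal P_I$ satisfies (2.5) at these points along a sequence $\sigma\to0$. The values $P_\sigma(0)$ are bounded, so a subsequence converges locally uniformly to the proximal mapping $P$ of some penalty $\psi$.

We claim that $P$ vanishes on the unit ball. Since $\|F(w)\|\le(\|w\|-1)_+$, we have
$$\limsup_{\sigma\to0}2\sigma^2\log R_\sigma(F,0)\le-1.$$
If the claim failed, then for small $\sigma$ the norm of $P_\sigma$ would be bounded below by a positive constant on a fixed ball inside $\{\|w\|\le\rho\}$, for some $\rho<1$. This would give $\liminf2\sigma^2\log R_\sigma(P_\sigma,0)\ge-\rho^2$, contradicting (2.5).

Thus $\partial\psi(0)$ contains the unit ball. After normalizing $\psi(0)=0$, we have $\psi\ge\|\cdot\|$.

Put $p_i=P(\theta_i)$ and $b_i=\theta_i-p_i\in\partial\psi(p_i)$. Let $\eta_i,\beta_i$ be the first two coordinates of $b_i$. Passing to the limit in (2.5) at $\theta_i$ gives $\kappa^2\eta_i^2\le(\kappa/120)^2\|a_i\|^2$, that is,
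$$|\eta_1|\le3/120,\qquad|\eta_2|\le6/120.\tag{2.6}$$
The subgradient inequalities give
$$\|p_1\|\le\psi(p_1)\le\langle b_1,p_1\rangle,\qquad\|p_2\|\le\psi(p_2)\le\psi(p_1)+\langle b_2,p_2-p_1\rangle.$$
Therefore
$$\|p_1\|+\|p_2\|\le2\langle b_1,\theta_1\rangle+\langle b_2,\theta_2-\theta_1\rangle-\big(2\|b_1\|^2-\langle b_1,b_2\rangle+\|b_2\|^2\big).$$

The left side is at least $43-\eta_1-\eta_2$. On the right side, the first coordinate contributes at most $16\eta_1+27\eta_2$. The second contributes
$$12\beta_1+6\beta_2-2\beta_1^2+\beta_1\beta_2-\beta_2^2\le288/7,$$
with the maximum attained at $(30/7,36/7)$. The other coordinates contribute at most zero.

Hence $13/7\le17\eta_1+28\eta_2$. By (2.6), the right side is at most $219/120<13/7$, a contradiction. $\square$

**Lemma 2.5.** *Let $\kappa\ge2$ and $\alpha\in[0,1)$. Put*
$$g=\kappa^{-2\alpha},\qquad Z=2\sqrt{\log\kappa},\qquad n=\lceil(\kappa Z/g)^{2/3}\rceil .$$
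*On $\mathbb R\times\mathbb R^n$, let $W=\operatorname{diag}(\kappa^2,I_n)$ and $G=W^{-\alpha}=\operatorname{diag}(g,I_n)$. There are a firmly nonexpansive $F$ and a finitely supported probability measure $\mu$ such that*
$$\int R_1(F,\theta)\,d\mu\le170n,\qquad\int R_1(P,\theta)\,d\mu\ge(\kappa/60)^2\quad\text{for all }P\in\mathcal P_G .$$

*Proof.* We write vectors of $\mathbb R\times\mathbb R^n$ as $e=(e_0,e_*)$.

*Step 1. The signals.* Set
$$\beta=\frac{n^2}{\pi^2Z},\qquad C=100\kappa(1+\beta),\qquad c_j=2^jC\quad(1\le j\le n).$$
For $x\in\mathbb R^n$, define
$$q(x)=\sum_j\frac{x_j}{c_j},\qquad(Mx)_j=\frac2{c_j}\sum_{i\le j}\frac{x_i}{c_i}.$$
The matrix $M$ is a weighted Volterra matrix, and
$$\langle Mx,x\rangle=q(x)^2+\sum_j(x_j/c_j)^2.\tag{2.7}$$

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. Starting from $x^0=0$, define
$$x_j^{k+1}=x_j^k-\delta_j^k+c_j\varepsilon_{k+1},\qquad\delta^k_j=x_j^k/c_j^2 .$$
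By induction, $|x_j^k|\le c_j^3$ and $\mathbb E(x_j^k)^2\le c_j^4$. Since $\sum_{i\le j}c_i\le2c_j$, it follows that
$$\mathbb E\|Mx^k\|^2\le16n,\qquad\mathbb E\|\delta^k\|^2\le n,\qquad\mathbb E|q(\delta^k)|\le1/C.\tag{2.8}$$

We shall choose a large integer $K$ and then a large number $t$. Let $\overline{\mathbb E}$ denote expectation followed by averaging over $k=1,\dots,K$. Put
$$u(x)=\beta\cos(\pi q(x)/n+\omega),\qquad v(x)=(u(x),x).$$
Since $|\cos|+|\sin|\ge1$, we can choose $\omega\in\{0,\pi/2\}$ so that $\overline{\mathbb E}|u(x^k)|\ge\beta/2$. From $q(x^{k+1})=q(x^k)\pm n-q(\delta^k)$ we obtain
$$|u(x^{k+1})+u(x^k)|\le\pi\beta|q(\delta^k)|.\tag{2.9}$$
Also, $\|\nabla u\|\le\pi\beta/C\le1/\kappa$.

Let $\mathcal X$ be the finite set of possible values of $x^1,\dots,x^K$. Let $\mu$ be the law of $tv(x^k)$ with $k$ uniform on $\{1,\dots,K\}$.

*Step 2. The firmly nonexpansive mapping.* For $x\in\mathcal X$, define the segment
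$$Q_x=\{(\zeta,Mx-\zeta\nabla u(x)):|\zeta|\le Z\}.$$
The remainder $\Delta(x',x)=u(x')-u(x)-\langle\nabla u(x),x'-x\rangle$ has absolute value at most $q(x'-x)^2/(2Z)$. Let $x\ne x'$, and let $a\in Q_x$ and $a'\in Q_{x'}$ have parameters $\zeta$ and $\zeta'$. By (2.7),
$$\langle a-a',v(x)-v(x')\rangle=\langle M(x-x'),x-x'\rangle-\zeta\Delta(x',x)-\zeta'\Delta(x,x')>0 .$$
By compactness, these products have a common lower bound $\tau>0$.

On the ball of radius $\sqrt t$ about $tv(x)$, set $A(w)=\operatorname{proj}_{Q_x}(w-tv(x))$. For large $t$ these balls are disjoint, and $A$ is firmly nonexpansive on each of them. For $w,w'$ in different balls,
$$\langle Aw-Aw',w-w'\rangle\ge\tau t-O(\sqrt t),\qquad\|Aw-Aw'\|^2=O(1).$$
Hence $A$ is firmly nonexpansive on their union for large $t$. Extend it by Lemma 1.1 and put $F=I-A$. By dominated convergence, as $t\to\infty$,
$$R_1(F,tv(x))\to\mathbb E\|e\|_W^2,\qquad e=\xi-\operatorname{proj}_{Q_x}\xi.$$

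The optimality condition for this projection says that its parameter $\zeta$ is the projection of $\xi_0-\langle\nabla u(x),e_*\rangle$ onto $[-Z,Z]$. Using $\|\nabla u\|\le1/\kappa$ and $Z\le\kappa$, we get
$$\kappa|e_0|\le\kappa(|\xi_0|-Z)_++\|e_*\|,\qquad\|e_*\|\le\|\xi_*\|+\|Mx\|+1 .$$
Moreover, $\kappa^2\mathbb E(|\xi_0|-Z)_+^2\le\kappa^2e^{-Z^2/2}=1$. With $x=x^k$, (2.8) gives
$$\big(\overline{\mathbb E}\|e\|_W^2\big)^{1/2}\le1+2(5\sqrt n+1)\le13\sqrt n.$$
This proves the first assertion for large $t$.

*Step 3. The proximal mappings.* Suppose that $P\in\mathcal P_G$ has $\int R_1(P,\theta)\,d\mu=\rho^2$ with $\rho<\kappa/60$.

Take standard Gaussian vectors independent of the signs. Obtain $\xi^k$ from the $k$th vector by giving its coordinate $0$ the sign opposite to that of $u(x^k)$, treating zero as positive. Given $x^k$, the density of $\xi^k$ is at most twice the Gaussian density. Put
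$$w^k=tv(x^k)+\xi^k,\qquad e^k=P(w^k)-tv(x^k),\qquad a^k=w^k-P(w^k)=\xi^k-e^k .$$
Then $\overline{\mathbb E}\|e^k\|_W^2\le2\rho^2$. In particular, $\overline{\mathbb E}\|a^k\|^2$ is bounded independently of $K,t,\omega$ and $P$.

By Lemma 1.2, the pairs $(w^k,Ga^k)$ are cyclically monotone. Apply this to the cycle $w^1,\dots,w^K,w^1$, divide by $tK$, and take expectations. The differences of the noise vectors contribute $O(1/t)$. Replacing $v(x^1)$ by $v(x^{K+1})$ in the closing term costs $O(K^{-1/2})$, since the $v(x^k)$ are uniformly bounded and $\mathbb E\|a^K\|=O(\sqrt K)$. Thus, for large $K$ and $t$ chosen independently of $P$,
$$\overline{\mathbb E}\langle Ga^k,v(x^{k+1})-v(x^k)\rangle\le g\beta/4.\tag{2.10}$$

We now bound the left side from below. By (2.8), (2.9) and the choice of sign,
$$\overline{\mathbb E}\big[\xi_0^k(u(x^{k+1})-u(x^k))\big]\ge\sqrt{2/\pi}\,\beta(1-\pi/C)\ge\tfrac34\beta .$$
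Since $|u|\le\beta$,
$$\big|\overline{\mathbb E}\big[e_0^k(u(x^{k+1})-u(x^k))\big]\big|\le2\sqrt2\,\beta\rho/\kappa\le\beta/20 .$$
The sign $\varepsilon_{k+1}$ is independent of $a^k$, and $\xi^k_*$ is centered and independent of $x^k$. Therefore
$$\overline{\mathbb E}\langle a^k_*,x^{k+1}-x^k\rangle=\overline{\mathbb E}\langle e^k_*,\delta^k\rangle\ge-\sqrt{2n}\,\rho\ge-g\beta/4.$$
The last inequality uses $\kappa\sqrt n\le\pi^2g\beta$, which follows from the choice of $n$.

The left side of (2.10) is thus at least $(\frac34-\frac1{20}-\frac14)g\beta>g\beta/4$, a contradiction. $\square$

*Proof of Theorem 2.1.* We use the formulation of Lemma 2.1. For (i), apply Lemma 2.3 with $W^\alpha$ in place of $W$, and use
$$W^\alpha\preceq W\preceq\kappa^{2(1-\alpha)}W^\alpha.$$
Part (ii) follows from (i) and Lemma 2.4. For (iii), take $L=\operatorname{diag}(\kappa^{-1},I_n)$. Lemma 2.5 gives
$$\Gamma_\alpha(L)\ge\frac{\kappa^2}{60^2\cdot170\,n},\qquad n\le2(\kappa^{1+2\alpha}Z)^{2/3},$$
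which is the stated bound. $\square$

## 3. Applications

### 3.1. Split null fixed point problem

Let $\Pi\subset\mathbb R^d$ be the solution set of a split null fixed point problem in the sense of [1]. We assume that $\Pi$ is nonempty and does not depend on $y$. It is closed and convex.

Let $D:\mathbb R^d\to\mathbb R^d$ be nonexpansive and let $\lambda\ge0$. For small $\gamma>0$,
$$\phi_y(x)=x-\gamma\big[L^*(Lx-y)+\lambda(x-Dx)\big]$$
is a contraction, because the bracket is strongly monotone and Lipschitz. Viscosity algorithms [1, 23] are designed to approximate the fixed point $g^*(y)$ of $\operatorname{proj}_\Pi\circ\phi_y$.

**Theorem 3.1.** *Under Assumption 2.1, there is a penalty $\psi$ such that the minimizer of $\frac12\|L^*(Lx-y)\|^2+\psi(x)$ has error at most $4\,\mathcal E(g^*,s)$ at every $s\in\mathbb R^d$.*

*Proof.* The fixed point equation is (1.2) with the maximal monotone operator $B=N_\Pi+\lambda(I-D)$, where $N_\Pi$ is the normal cone. Apply Theorem 2.1(i). $\square$

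### 3.2. Points of multivaluedness of monotone operators

For a monotone operator $B$, let $\dim Bx$ denote the dimension of the affine hull of $Bx$. Zajíček covered the set $\{x:\dim Bx\ge k\}$ by countably many Lipschitz surfaces of codimension $k$ [24], and by delta-convex surfaces when $B$ is a subdifferential [11]. Veselý [25] obtained the delta-convex conclusion for monotone operators in the plane. Lemma 2.3 gives it in every finite dimension.

**Theorem 3.2.** *For every monotone operator $B$ on $\mathbb R^d$, there is a Lipschitz convex function $\psi$ with*
$$\dim\partial\psi(x)\ge\dim Bx\qquad\text{for all }x\in\operatorname{dom}B .$$
*Consequently, for $1\le k\le d$, the set $\{x:\dim Bx\ge k\}$ is covered by countably many delta-convex surfaces of codimension $k$.*

*Proof.* We may assume that $B$ is maximal. Fix $k$, and put
$$H^2=\mathbb E\big[(1+\|\xi\|)^2+d(1+\|\xi\|)^4\big],\qquad\kappa=6dH .$$
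Take a rational $\lambda>0$, a point $c\in\mathbb Q^d$, and an orthonormal system $v_1,\dots,v_k$ from a fixed countable dense family. Let $\tilde B=\lambda(B-c)$. Let $S$ be the set of $x$ for which $\tilde Bx$ meets the closed unit ball about each of the points $\pm\kappa v_i$.

A convex set of dimension at least $k$ contains a $k$-dimensional ball. Hence the countably many sets $S$ cover $\{x:\dim Bx\ge k\}$. We first construct a convex function for one such set.

Let $W$ be $\kappa^2I$ on the span of the $v_i$ and $I$ on its orthogonal complement. Fix $x\in S$. By Lemma 1.1(iii), applied to $\tilde B-\xi$,
$$\frac{J_{\sigma\tilde B}(x+\sigma\xi)-x}{\sigma}\longrightarrow e:=\xi-\operatorname{proj}_{\tilde Bx}\xi\qquad(\sigma\downarrow0),$$
with norms bounded by $\|e\|$.

The convex set $\tilde Bx$ meets the unit ball, so $\|e\|\le1+\|\xi\|$. The projection inequality, tested at points of $\tilde Bx$ within distance $1$ of $\pm\kappa v_i$, gives
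$$\kappa|\langle e,v_i\rangle|\le\|e\|+\langle e,\xi-e\rangle\le(1+\|\xi\|)^2 .$$
Thus $\mathbb E\|e\|_W^2\le H^2$.

Apply Lemma 2.3 to $J_{\sigma\tilde B}$, and write the resulting mapping as $I-\sigma W\nabla f_\sigma$ with $f_\sigma$ convex. For every $x\in S$,
$$\limsup_{\sigma\to0}\mathbb E\|\xi-W\nabla f_\sigma(x+\sigma\xi)\|_W^2\le4H^2.\tag{3.1}$$
Along a fixed free ultrafilter on the sequence $\sigma=1,\frac12,\frac13,\dots$, define
$$b_i^\pm(x)=\lim\mathbb E\big[\nabla f_\sigma(x+\sigma\xi)\,\big|\,\pm\langle\xi,v_i\rangle>0\big].$$
By (3.1), these limits exist and
$$\|Wb_i^\pm(x)\mp\sqrt{2/\pi}\,v_i\|_W\le3H.\tag{3.2}$$

The pairs $(x,b_i^\pm(x))$, $x\in S$, form a cyclically monotone set. Indeed, apply cyclic monotonicity of $\nabla f_\sigma$ at points $x_j+\sigma\xi^j$, where each $\xi^j$ has the relevant conditional law, and take expectations. The terms containing $\sigma(\xi^{j+1}-\xi^j)$ tend to zero by (3.1).

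By (3.2) and Lemma 1.4, there is a Lipschitz convex $\psi_S$ with $b_i^\pm(x)\in\partial\psi_S(x)$ for all $x\in S$. Again by (3.2), the $k\times k$ matrix
$$\big(\kappa^2\langle b_i^+(x)-b_i^-(x),v_j\rangle\big)_{i,j}$$
differs from $2\sqrt{2/\pi}\,I$ by at most $1/d$ in each entry. It is therefore invertible, and $\dim\partial\psi_S(x)\ge k$ on $S$.

Enumerate the functions obtained for all $k$ and $S$ as $\psi_1,\psi_2,\dots$, and put
$$\psi=\sum_j2^{-j}\frac{\psi_j-\psi_j(0)}{1+\operatorname{Lip}\psi_j}.$$
Then $\partial\psi(x)$ contains a translate of a positive multiple of each $\partial\psi_j(x)$. This proves the first assertion, and Lemma 1.5 gives the second. $\square$

## 4. Application to signal processing

Reconstruction methods are usually compared on average over a population of signals. For a probability measure $\mu$ on $\mathbb R^d$, let
$$E_\alpha(\mu)=\inf_\psi\int\mathcal E(x_\psi^\alpha,s)\,d\mu(s).$$
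Thus $E_0(\mu)$ is the best average error of penalized least squares, and $E_1(\mu)$ is the best average error with the normal-equation data term. Theorem 2.1 compares these two convex methods directly.

**Theorem 4.1.** *Under Assumption 2.1, $E_1(\mu)\le4E_0(\mu)$ for every $\mu$. If $d\ge2$, there is a measure $\mu$ supported on at most three signals for which*
$$E_0(\mu)>(\kappa/240)^2E_1(\mu).$$

*Proof.* The first assertion is Theorem 2.1(i) with $\alpha=1$, applied to subdifferentials $B$.

For the second, Lemmas 2.1, 2.2 and 2.4 give a maximal monotone $B$ and a measure $\mu$ on at most three signals with
$$E_0(\mu)>(\kappa/120)^2\int\mathcal E(x_B,s)\,d\mu .$$
The integral is at least $E_1(\mu)/4$ by Theorem 2.1(i). $\square$

With optimally chosen convex penalties, replacing the Gaussian likelihood term by the normal-equation term therefore raises the mean squared error by at most $6.03$ dB. For some signal distributions, it lowers the error by more than $20\log_{10}(\kappa/240)$ dB.

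## 5. Conclusions and future directions

For injective linear observations with white Gaussian noise in dimension at least two, monotone inclusions can outperform every convexly penalized least squares method. The largest possible advantage is of the order of the squared condition number. It falls to a factor of at most four when the convex program uses the residual of the normal equations, and no intermediate power of $L^*L$ achieves a uniform bound. The same comparison shows that, in finite dimensions, the multivaluedness set of a monotone operator lies in that of a subdifferential.

Several questions remain. We do not claim that the constant four is optimal, and the upper and lower exponents in Theorem 2.1 differ for $0<\alpha<1$. Operators $L$ with a nontrivial kernel are not covered. The results also concern accuracy only: we give no efficient construction of the penalty, and the normal-equation data term squares the condition number of the Hessian.
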